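# THE BEST GEOMETRIC RATE OBTAINABLE FROM THE PROPOSALS OF AN INDEPENDENCE SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the normalized importance weights are bounded by $M$, the independence Metropolis sampler converges at the geometric rate $r=1-1/M$. We determine how far this rate can be improved by any rule that returns one of the same $n$ proposals using only ratios of weights. We assume strictly positive weights, take the total variation rate as $n\to\infty$ for each fixed target and proposal, and then take the worst case among those with weights at most $M$. No rule has a rate below $r^{\pi^2/2}$, and rules that know $M$ approach the exponent $\pi^2/2$ as $M\to\infty$. For a single rule serving all large $M$, the sharp exponent is $2$. Both results come from a description of the attainable rates by subharmonic functions. The rules are built from the exact transition formula of Smith and Tierney.

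## 1. Introduction

Suppose that one draw from a probability measure $\Pi$ is required, and that we hold independent proposals $Y_1,\dots,Y_n$ from another measure $P$. The weight $w=d\Pi/dP$ can be evaluated only up to a constant factor. The independence Metropolis sampler passes through the proposals in turn, moving from $x$ to $y$ with probability $\min\{1,w(y)/w(x)\}$. Building on the eigenanalysis of Liu (1996), Smith and Tierney (1996) found its $n$-step kernel to be $T_n(w(x)\vee w(y))\Pi(dy)+\lambda^n(w(x))\delta_x(dy)$, where

$$\lambda(v)=\int\Big(1-\frac{w}{v}\Big)_+dP,\qquad T_n(w)=\int_w^\infty\frac{n\lambda^{n-1}(v)}{v^2}\,dv. \tag{1}$$

They deduced that the chain has geometric rate exactly $1-1/w^*$, where $w^*=\operatorname{ess\,sup}w$.

We ask whether the same proposals can yield a better rate. A *selection rule* $\mathcal A$ assigns, for each $n$, a probability vector to the weights $W_i=w(Y_i)$, $1\le i\le n$, and returns one of the $Y_i$ with these probabilities. The assignment must be measurable and unchanged when all the weights are multiplied by a constant. Write $\Delta_n$ for the total variation distance between $\Pi$ and the law of the returned point.

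Throughout, $0<r<1$ and $M=1/(1-r)$. Let $\mathcal C(r)$ be the class of pairs $(\Pi,P)$ with $0<w\le M$, $P$-almost surely, and put

$$\rho_{\mathcal A}(r)=\sup_{\mathcal C(r)}\ \limsup_{n\to\infty}\Delta_n^{1/n},\qquad \rho^*(r)=\inf_{\mathcal A}\rho_{\mathcal A}(r).$$

The independence sampler started at $Y_1$ has $\rho_{\mathcal A}(r)=r$.

Recent results might suggest that $\rho^*(r)=r$. Shin, Pang and Jun (2026) and Kurennoy, Yarullin and Reid (2026) showed that, for each fixed $n$, the minimax value of $\Delta_n$ under $w\le M$ is exactly $r^n$, and that the independence sampler attains it. Their least favourable pairs, however, have weights that vanish or are sent to zero with $n$ held fixed. For fixed pairs with positive weights the answer is different. We prove that

$$r^{\pi^2/2}\le\rho^*(r)<r\quad\text{for all }r,\qquad \rho^*(r)=1-\frac{\pi^2}{2M}+O(M^{-2})\quad\text{as }M\to\infty .$$

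At high accuracy, therefore, the number of proposals can be divided by a factor approaching $\pi^2/2=4.93\ldots$, and no larger factor can be guaranteed.

In Section 2 we turn (1) into a family of selection rules. Section 3 shows that this family matches the rates of every rule, with arbitrarily small loss. Section 4 obtains the constant $\pi^2/2$, and Section 5 treats rules that do not know $M$. Section 6 returns to the exponential example of Smith and Tierney.

## 2. A sample version of the exact formula

The *polar form* $f^{[d]}(x_1,\dots,x_d)$ of a polynomial $f$ of degree at most $d$ is the unique symmetric function, affine in each argument, with $f^{[d]}(z,\dots,z)=f(z)$. For $f=z^m$ it is $e_m(x)$, the average of the products of $m$ distinct arguments. If the arguments are independent with common mean $z$, the polar form has mean $f(z)$; it is the symmetric unbiased estimator of Halmos (1946).

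Write $f=\sum_k c_k\binom dk z^k(1-z)^{d-k}$. The Bernstein coefficient $c_k$ is the value of $f^{[d]}$ at a vertex of the unit cube with $k$ ones, so

$$\|f\|_d:=\max_k|c_k|=\max_{[0,1]^d}|f^{[d]}|.$$

Let $x_{-i}$ denote $x$ with its $i$th entry removed. We shall use

$$\frac{\partial f^{[d]}}{\partial x_i}(x)=\frac1d(f')^{[d-1]}(x_{-i}),\qquad \big|(z^mf)^{[m+d]}(x)\big|\le\|f\|_d\,e_m(x)\quad(x\in[0,1]^{m+d}). \tag{2}$$

The identity is checked on monomials. The inequality holds because $(z^mf)^{[m+d]}(x)$ is the average of $f^{[d]}(x_{I^c})\prod_{j\in I}x_j$ over index sets $I$ of size $m$.

Let $R$ be a real polynomial of degree at most $n$ with $R(0)=0$ and $R(1)=1$. Put $\ell_j(v)=(1-W_j/v)_+$ and define

$$s_i=\frac{W_i}{n}\int_{W_i}^\infty (R')^{[n-1]}(\ell_{-i}(v))\,\frac{dv}{v^2},\qquad 1\le i\le n. \tag{3}$$

These numbers are unchanged by a common rescaling of the weights, but they may be negative.

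**Proposition 1.** *We have $\sum s_i=1$ and $\sum|s_i|\le\|R'\|_{n-1}$. For a pair in $\mathcal C(r)$, the signed measure $\nu(B)=\mathbb E\sum_i s_i1\{Y_i\in B\}$ satisfies*

$$\sup_B|\nu(B)-\Pi(B)|\le\max_{[0,r]}|R'|.$$

**Proof of Proposition 1.** By (2), except at finitely many $v$,

$$\frac{d}{dv}R^{[n]}(\ell(v))=\frac1n\sum_i (R')^{[n-1]}(\ell_{-i}(v))\,\frac{W_i}{v^2}\,1\{v>W_i\}.$$

Integration over $(0,\infty)$ gives $\sum s_i=R(1)-R(0)=1$. The bound on $\sum|s_i|$ is immediate from (3).

Since $\mathbb E\ell_j(v)=\lambda(v)$, conditioning on $Y_i$ gives

$$\nu(dy)=T_R(w(y))\,\Pi(dy),\qquad T_R(w)=\int_w^\infty\frac{R'(\lambda(v))}{v^2}\,dv. \tag{4}$$

For $v\ge M$ we have $\lambda(v)=1-1/v$, so this range contributes $1-R(r)$ to the integral. For $v\le M$ we have $0\le\lambda(v)\le r$. With $D=\max_{[0,r]}|R'|$, it follows that

$$|T_R(w)-1|\le rD+D(1/w-1/M).$$

Now $\int w^{-1}d\Pi=1$, so $\int|T_R(w)-1|\,d\Pi\le2rD$. As $\nu-\Pi$ has total mass zero, this completes the proof.

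When $R=z^n$, the function $T_R$ is the $T_n$ of (1). In that case $s_i$ is the probability that $W_i/U_i$ is the largest of the $W_j/U_j$, for independent uniform $U_j$. This is the "uniform race" of Shin, Pang and Jun (2026), who showed that it has the same output law as the independence sampler.

For general $R$, (4) is a signed combination of the laws at different times. The next lemma will show that it can still be realized, up to a negligible error, by nonnegative selection probabilities.

**Lemma 1.** *Let $n=m+d+1$ with $1\le m\le d$. Let $R=z^{m+1}S$, where $S$ is real of degree at most $d$ and $S(1)=1$, and put $A=\|S\|_d$. Then $\|R'\|_{n-1}\le2nA$. If $0<\delta<M$, all $W_j\le M$, and fewer than $m$ of the $W_j$ are below $\delta$, then for every $i$,*

$$\frac{ns_i}{W_i}\ge\frac1M-\frac{2nA}{\delta}\,e^{-m\delta/(2M)}.$$

**Proof of Lemma 1.** Put $H=(m+1)S+zS'$ and $G=z(1-S)/(1-z)$. Then

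$$R'=z^mH,\qquad q(z):=\frac{1-R(z)}{1-z}=1+z+\dots+z^m+z^mG.$$

If $S$ has Bernstein coefficients $c_k$, those of $zS'$ and $G$ are $k(c_k-c_{k-1})$ and $k(1-c_{k-1})/(d-k+1)$, both read as zero for $k=0$. Since $A\ge c_d=1$, we get $\|H\|_d,\|G\|_d\le2nA$. The first claim follows from (2).

Let $\varepsilon=e^{-m\delta/(2M)}$. For $v\le M$, at least half the entries of $\ell_{-i}(v)$ are at most $1-\delta/M$. Maclaurin's inequality $e_m\le e_1^m$ therefore gives $e_m(\ell_{-i}(v))\le\varepsilon$. For $v\le\delta$, fewer than $m$ entries are nonzero, so $e_m(\ell_{-i}(v))=0$. By (2), the range $v<M$ contributes at most $2nA\varepsilon(1/\delta-1/M)$ in absolute value to the integral in (3).

In the range $v\ge M$, substitute $t=M/v$ and take polar forms in the identity $q(z)=\int_0^1R'(1-t(1-z))\,dt$. The contribution of this range is

$$M^{-1}q^{[n-1]}(\ell_{-i}(M))\ge M^{-1}(1-2nA\varepsilon).$$

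Adding the two contributions proves the lemma.

## 3. The attainable rates

For complex $z$ let $Q(z)=\log(|z|+|1-z|)$. Define

$$\mathcal U=\{u\text{ subharmonic on }\mathbb C:\ u\le Q,\ u(1)=0\},\qquad \bar u(r)=\max_{[0,r]}u.$$

The function $u=\log|z|$ corresponds to the independence sampler.

**Theorem 1.**

*(a) For every selection rule $\mathcal A$ there is $u\in\mathcal U$ such that $\rho_{\mathcal A}(r)\ge e^{\bar u(r)}$ for all $r$.*

*(b) For every $u\in\mathcal U$ and $0<\eta<1/2$ there is a selection rule $\mathcal A$ such that $\rho_{\mathcal A}(r)\le r^\eta e^{(1-\eta)\bar u(r)}$ for all $r$.*

*Consequently $\log\rho^*(r)=\min_{u\in\mathcal U}\bar u(r)$.*

Two lemmas are needed, one for each direction.

**Lemma 2.** *Let $u_k$ be subharmonic on $\mathbb C$, with $u_k\le Q+\varepsilon_k$ and $\varepsilon_k\to0$. Suppose that $u_\infty=\limsup u_k$ is not identically $-\infty$. Then there is a subharmonic $u$ with $u_\infty\le u\le Q$ and $\bar u(r)\le\sup_{(0,r)}u_\infty$ for all $r$.*

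**Proof of Lemma 2.** Let $u$ be the upper semicontinuous regularization of $u_\infty$. By the Brelot–Cartan theorem it is subharmonic and equals $u_\infty$ outside a polar set (Ransford, 1995, Section 3.4). Since $Q$ is continuous, $u\le Q$.

An interval is non-thin at every point of its closure, and remains so when a polar set is removed (Ransford, 1995, Section 3.8). Thus the value of $u$ at any point of $[0,r]$ is its upper limit along points of $(0,r)$ at which $u=u_\infty$. This proves the lemma.

**Lemma 3.** *Every $u\in\mathcal U$ has the form*

$$u(z)=\mathbb E\log|1+\omega(z-1)| \tag{5}$$

*for a complex random variable $\omega$. Moreover, there are real polynomials $S_d$ of degree at most $d$ such that $S_d(1)=1$, $\|S_d\|_d=e^{o(d)}$, and*

$$\limsup_{d\to\infty}\frac1d\log\max_{[0,r]}|S_d|\le\bar u(r)\quad\text{for all }r. \tag{6}$$

**Proof of Lemma 3.** Let $\mu=\Delta u/2\pi$ be the Riesz measure of $u$. Jensen's formula on $|z-1|=t$ gives

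$$\int\log^+\frac{t}{|a-1|}\,\mu(da)\le\log(1+2t).$$

Hence $\mu(\mathbb C)\le1$. Give $\omega$ the law of $1/(1-a)$ under $\mu$, with any remaining mass at zero. The same inequality shows that $\mathbb E\log(1+|\omega|)<\infty$ and, on letting $t\to\infty$, that $\mathbb E\log|\omega|\le\log2$.

The two sides of (5) have the same Riesz measure, so they differ by a harmonic function. On $|z-1|=t$ each has nonnegative mean and is bounded above by $O(\log t)$. The harmonic difference thus has mean absolute value $O(\log t)$, so it is constant. It vanishes at $1$, which proves (5).

We use the one-sided uniform law of large numbers. Suppose $f(z,\omega)$ is continuous in $z$ on a compact metric space, with values in $[-\infty,\infty)$, and is bounded above by an integrable function of $\omega$. Then for independent copies $\omega_j$, almost surely

$$\limsup_d\ \sup_z\frac1d\sum_{j\le d}f(z,\omega_j)\le\sup_z\mathbb Ef(z,\omega).$$

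Indeed, if $c$ exceeds the right side, monotone convergence gives each point a neighbourhood on which $\mathbb E\sup f<c$. One then applies the strong law to a finite cover.

Put $S_d(z)=\prod_{j\le d}(1+\omega_j(z-1))$. Taking $f=\log|1+\omega(z-1)|$ on $[0,r]$ gives (6) for rational $r$. It follows for all $r$ because $\bar u$ is right-continuous.

Next take $f=\log|1+\omega(z-1)|-Q(z)$ on the Riemann sphere, with value $\log(|\omega|/2)$ at infinity. Here $f\le\log(1+|\omega|)$ and $\mathbb Ef\le0$ everywhere. So almost surely

$$|S_d(z)|\le K_d\,e^{dQ(z)}\quad(z\in\mathbb C),\qquad K_d=e^{o(d)}. \tag{7}$$

Fix a realization satisfying (6) and (7). Replacing $S_d(z)$ by $\frac12\{S_d(z)+\overline{S_d(\bar z)}\}$ makes it real and preserves both bounds.

Finally, by (7) the Bernstein coefficients satisfy

$$\Big|\sum_kc_k\binom dkx^k\Big|=\Big|(1+x)^dS_d\Big(\frac{x}{1+x}\Big)\Big|\le K_d(1+|x|)^d.$$

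Cauchy's estimate on $|x|=p/(1-p)$ gives $|c_k|\binom dkp^k(1-p)^{d-k}\le K_d$ for $0<p<1$. Let $p\to k/d$. The binomial probability is then the largest of $d+1$ that sum to one, so

$$\|S_d\|_d\le(d+1)K_d. \tag{8}$$

This completes the proof of Lemma 3.

**Proof of Theorem 1.** (a) Fix $0<a<1$. Consider two states with weights in the ratio $a:1$ and proposal probabilities $z$ and $1-z$. Here $1-1/w^*=(1-a)z$, so the pair lies in $\mathcal C(r)$ whenever $0<z<r$. The target probability of the first state is $az/\{1-(1-a)z\}$.

Given the sequence of states proposed, the action of the rule does not depend on $z$. The probability of returning the first state is therefore a polynomial $B_n(z)$ whose Bernstein coefficients of degree $n$ lie in $[0,1]$. In particular $|B_n|\le e^{nQ}$ on $\mathbb C$. Set

$$F_n(z)=\{1-(1-a)z\}B_n(z)-az.$$

Then $|F_n|\le2e^{(n+1)Q}$ on $\mathbb C$, and $|F_n(z)|\le\Delta_n$ for $0<z<1$. Also $F_n(1/(1-a))=-a/(1-a)$ for every $n$.

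Lemma 2, applied to $(n+1)^{-1}\log|F_n|$, gives a subharmonic $u_a\le Q$ with

$$u_a\big(1/(1-a)\big)\ge0,\qquad \bar u_a(r)\le\log\rho_{\mathcal A}(r)\quad\text{for all }r.$$

The functions $u_a(z/(1-a))$ are at most $Q(z)+\log\{(1+a)/(1-a)\}$ and are nonnegative at $z=1$. Apply Lemma 2 to them along a sequence $a\to0$. Each $z\in(0,r)$ eventually has $z/(1-a)<r$, so we obtain $u\in\mathcal U$ with $\bar u(r)\le\log\rho_{\mathcal A}(r)$ for all $r$.

(b) Take $m=\lfloor\eta n\rfloor$, $d=n-m-1$ and $R=z^{m+1}S_d$, with $S_d$ from Lemma 3. The rule uses the probabilities (3) if $1\le m\le d$ and they are all nonnegative. Otherwise it returns $Y_1$.

Fix a pair in $\mathcal C(r)$ and $0<\delta<1$. Since $\|S_d\|_d=e^{o(n)}$, Lemma 1 shows that for large $n$ all the $s_i$ are positive unless at least $m$ weights are below $\delta$. That event has probability at most $2^nP(w<\delta)^m$. By Proposition 1,

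$$\Delta_n\le\max_{[0,r]}|R'|+(1+2n\|S_d\|_d)\,2^nP(w<\delta)^m. \tag{9}$$

Markov's polynomial inequality gives $\max_{[0,r]}|R'|\le(2n^2/r)\max_{[0,r]}|R|$. With (6), this yields

$$\limsup\Delta_n^{1/n}\le\max\big\{r^\eta e^{(1-\eta)\bar u(r)},\ 2P(w<\delta)^\eta\big\}.$$

The rule does not depend on $\delta$, and $w>0$. Letting $\delta\to0$ proves (b).

Letting $\eta\to0$ now shows that $\log\rho^*(r)=\inf_u\bar u(r)$. Lemma 2, applied to a minimizing sequence, shows that this infimum is attained. The proof is complete.

On the class $\delta\le w\le M$, the last term of (9) vanishes, so the upper bound is uniform there. Positivity of $w$ cannot be dropped: if $w$ takes only the values $0$ and $M$, all $n$ proposals miss the support of $\Pi$ with probability $r^n$.

## 4. The best geometric rate

**Theorem 2.** *Let $\alpha=\arcsin M^{-1/2}$. For every $r\in(0,1)$,*

$$r^{\pi^2/2}\ \le\ \rho^*(r)\ \le\ \exp\Big\{-\frac{\pi^2\alpha^2}{2\cosh^2\pi\alpha}\Big\}.$$

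*In particular, $\rho^*(r)=1-\pi^2/(2M)+O(M^{-2})$ as $M\to\infty$, and the exponent $\pi^2/2$ cannot be reduced.*

Both bounds come from one obstacle problem, which we solve explicitly. Write $\zeta=x+iy$.

**Lemma 4.** *There is a continuous subharmonic function $h$ on $\mathbb C$ with the following properties.*

*(i) $h\le2y^2$, and the closure of $\{h<2y^2\}$ lies in $\{x>0,\ |y|\le\pi/2\}\cup\{0\}$.*

*(ii) $h=-\pi^2/2$ on $[1,\infty)$, and $h<0$ on $(0,1)$.*

*(iii) If $v$ is subharmonic on $\mathbb C$, $v\le2y^2$, and $v\le-\pi^2/2$ on $[1,\infty)$, then $v\le h$.*

**Proof of Lemma 4.** Consider the map $\zeta=\xi\coth\xi$ on the half-strip $\xi=\sigma+i\tau$, $\sigma>0$, $0<\tau<\pi/2$. It is analytic on the closure, and maps each of the three sides one-to-one:

- the bottom goes onto $[1,\infty)$;
- the left side, where $\zeta=\tau\cot\tau$, goes onto $[0,1]$;
- the top goes onto the curve $\Gamma$ given by $x=\sigma\tanh\sigma$, $y=\frac\pi2\tanh\sigma$, $\sigma\ge0$.

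Also $\zeta-\xi\to0$ uniformly as $\sigma\to\infty$. The argument principle, applied on long rectangles, shows that the map is a conformal bijection onto the region $\Omega$ between the positive real axis and $\Gamma$. It is a homeomorphism of the closures.

On the closure of $\Omega$ define

$$h=\operatorname{Im}\Phi-\frac{\pi^2}2,\qquad \Phi=\pi\big(\xi\coth^2\xi+\xi-\coth\xi\big).$$

The singularity of $\Phi$ at $\xi=0$ is removable. The function $h$ is bounded and continuous, is harmonic in $\Omega$, and tends to $2\pi y-\pi^2/2$ as $x\to\infty$. Differentiation gives $d\Phi/d\xi=2\pi\coth\xi\cdot d\zeta/d\xi$, so

$$h_y+ih_x=2\pi\coth\xi=2\pi\,\frac{\sinh2\sigma-i\sin2\tau}{\cosh2\sigma-\cos2\tau}. \tag{10}$$

On $[1,\infty)$, $\Phi$ is real and $h=-\pi^2/2$. On $\Gamma$ we have $\coth\xi=\tanh\sigma$, and hence

$$h=\tfrac{\pi^2}2\tanh^2\sigma=2y^2,\qquad h_x=0,\qquad h_y=4y.$$

On $(0,1)$, (10) gives $h_y=0$. Both there and in $\Omega$ it gives $h_x<0$. Thus along each horizontal line, starting from $\Gamma$, the function $h$ decreases from $2y^2$ to $2\pi y-\pi^2/2$.

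Extend $h$ to the mirror image of $\Omega$ by evenness in $y$, and set $h=2y^2$ on the rest of the plane. Then $h$ is continuous, $h\ge-\pi^2/2$, and (i) and (ii) hold.

Outside $\{0\}\cup[1,\infty)$, $h$ is continuously differentiable, and its Laplacian is $0$ or $4$ on regions separated by smooth arcs. So it is subharmonic there. On $[1,\infty)$ it takes its minimum value, so the submean inequality holds at those points too. The origin is a removable singularity. Hence $h$ is subharmonic on $\mathbb C$.

For (iii), let $\Omega'$ be the union of $\Omega$, its mirror image and $(0,1)$. Outside $\Omega'$ we have $v\le h$ by hypothesis. In $\Omega'$ the function $h$ is harmonic and $v-h$ is bounded above. Since $\Omega'$ lies in a strip, the Phragmén–Lindelöf principle gives $v\le h$ there. This completes the proof of Lemma 4.

**Proof of Theorem 2.** For complex $s$,

$$Q(e^{-s})=-\operatorname{Re}s+\log(1+|e^s-1|)\le|s|-\operatorname{Re}s. \tag{11}$$

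Let $u\in\mathcal U$ and $L=-\log r$. By (11), the subharmonic function $v(\zeta)=u(e^{-\zeta^2})$ satisfies $v\le2y^2$. Also $v(0)=0$, and $v\le\bar u(r)$ on $[\sqrt L,\infty)$.

Suppose that $\bar u(r)<-\pi^2L/2$. Choose $c>\sqrt L$ with $\bar u(r)\le-\pi^2c^2/2$. Then

$$c^{-2}\,v\big(c(\zeta-1)+\sqrt L\big)$$

satisfies the hypotheses of Lemma 4(iii), so it is negative on $(0,1)$. But it vanishes at $\zeta=1-\sqrt L/c\in(0,1)$. This contradiction shows that $\bar u(r)\ge(\pi^2/2)\log r$, and Theorem 1 gives the lower bound.

For the upper bound we use the substitution $z=\cos^2\zeta$, under which $Q(z)=\log\cosh2y$. Put $\phi=2y^2-h\ge0$ and $\kappa=\cosh^{-2}\pi\alpha$, and define

$$f(\zeta)=\log\cosh2y-\kappa\alpha^2\phi(\zeta/\alpha).$$

The distributional Laplacian of $\alpha^2\phi(\zeta/\alpha)$ is at most $4$, and is supported in $|y|\le\pi\alpha/2$. On that strip the Laplacian of $\log\cosh2y$ is $4\cosh^{-2}2y\ge4\kappa$, and it is positive elsewhere. So $f$ is subharmonic.

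Define $v(\zeta)=\max\{f(\zeta),f(\pi-\zeta)\}$ for $0\le x\le\pi$, and extend it with period $\pi$. By Lemma 4(i), $v$ is continuous, and it equals $\log\cosh2y$ near every nonreal point of the lines $x=k\pi$. The points $k\pi$ are removable, so $v$ is subharmonic on $\mathbb C$.

Since $v$ is also even, $u(\cos^2\zeta)=v(\zeta)$ defines a continuous function $u$. It is subharmonic away from the critical values $0$ and $1$, and hence everywhere. We have $u\le Q$ and $u(1)=v(0)=0$, so $u\in\mathcal U$.

As $r=\cos^2\alpha$, each point of $[0,r]$ equals $\cos^2\zeta$ for some $\zeta\in[\alpha,\pi/2]$. Both $\zeta$ and $\pi-\zeta$ are then at least $\alpha$. Lemma 4(ii) gives $\bar u(r)=-\kappa\alpha^2\pi^2/2$, and Theorem 1 gives the upper bound. Finally, $\alpha^2$ and $-\log r$ both equal $1/M+O(M^{-2})$, which gives the expansion and completes the proof.

For small $M$ the best rate has a closed form.

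**Proposition 2.** *We have $\rho^*(r)\ge(\sqrt M-1)/(\sqrt M+1)$, with equality if and only if $M\le4$.*

**Proof of Proposition 2.** Let $g_r$ be the Green function of the complement of $[0,r]$ with pole at infinity, so that $e^{-g_r(1)}=(\sqrt M-1)/(\sqrt M+1)$. For $u\in\mathcal U$, the function $u-g_r$ is subharmonic and bounded above off $[0,r]$. The maximum principle gives $u-g_r\le\bar u(r)$. Evaluating at $1$ gives $\bar u(r)\ge-g_r(1)$, with equality if and only if $u$ is the function $u_r=g_r-g_r(1)$. By Theorem 1 it remains to decide when $u_r\in\mathcal U$.

If $X$ has the arcsine law on $[0,r]$, then $\mathbb E(1-X)^{-1}=\sqrt M$. By Jensen's inequality,

$$u_r(z)=\mathbb E\log\Big|z-(1-z)\frac{X}{1-X}\Big|\le\log\big\{|z|+(\sqrt M-1)|1-z|\big\}. \tag{12}$$

Hence $u_r\in\mathcal U$ when $M\le4$. On the real axis, $u_r'(1)=\sqrt M$, while $Q$ has right derivative $2$ at $1$. Hence $u_r\notin\mathcal U$ when $M>4$, and the proof is complete.

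These results may be set beside other work. Wang (2022) and Brown and Jones (2024) established exactness of the rate $1-1/w^*$ for the independence sampler in total variation and in Wasserstein distances. Yang and Liu (2023) and Bertholom, Douc and Roueff (2026) found exact rates for multiple-try and iterated resampling chains, none of which improves on it per proposal. Block and Polyanskiy (2023) studied selection from $n$ proposals under divergence constraints.

Several of our tools are borrowed. The rate in Proposition 2 is that of classical Chebyshev acceleration (Golub and Varga, 1961), which Fox and Parker (2017) applied to Gaussian Gibbs samplers. If it were available here for all $M$, the gap would be of order $M^{-1/2}$; Theorem 2 confines it to order $M^{-1}$. Bernstein polynomials describe simulation from an unknown coin in Keane and O'Brien (1994), and Nacu and Peres (2005) continue them into the complex plane. Vinayak et al. (2019) bound Bernstein coefficients through a generating function, as we did for (8). The function $h$ comes from the classical hodograph method for free boundary problems.

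## 5. Rules that do not know the bound

The rules of Theorem 2 depend on $M$, whereas the independence sampler does not. To compare one rule with that sampler at every level, define its speed-up $\beta(L)$ by

$$\rho_{\mathcal A}(r)=r^{\beta(L)},\qquad L=-\log r.$$

Theorem 2 gives $0\le\beta\le\pi^2/2$. We now show that over a wide range of scales the average speed-up cannot be much more than $2$.

**Theorem 3.**

*(a) There is an absolute constant $C$ such that, for every selection rule and all $0<L_1<L_2$,*

$$\int_{L_1}^{L_2}\beta(L)\,\frac{dL}L\le2\log\frac{L_2}{L_1}+C.$$

*In particular, if $c>2$, no rule has $\rho_{\mathcal A}(r)\le r^c$ for all $r$ near $1$.*

*(b) For each $0<\eta<1/2$, there is a single rule with $\rho_{\mathcal A}(r)\le r^{2-\eta}$ for all $r\ge3/4$.*

*(c) If a rule has $\rho_{\mathcal A}(r)\le r$ for all $r\in(0,1)$, then equality holds for all $r$.*

**Proof of Theorem 3.** (a) Take $u$ from Theorem 1(a), and put $V(t,\theta)=u(\exp(-e^{t+i\theta}))$. This is subharmonic and $2\pi$-periodic in $\theta$. By (11), $V\le e^t(1-\cos\theta)$. The submean inequality for $u(e^{-s})$ at $s=0$ gives $\int_0^{2\pi}V\,d\theta\ge0$. Therefore

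$$\int_0^{2\pi}|V|\,d\theta\le4\pi e^t,\qquad V(t,0)\le-\beta(e^t)e^t,\qquad V(t,\pi)\le2e^t.$$

Let $\chi\ge0$ be smooth with compact support. Integrate $\Delta V\ge0$ against $\chi(t)e^{-t}|\sin\theta|$. On the circle, $|\sin\theta|''=-|\sin\theta|+2\delta_0+2\delta_\pi$, so

$$0\le\iint(\chi''-2\chi')e^{-t}|\sin\theta|\,V\,d\theta\,dt+2\int\chi\,e^{-t}\{V(t,0)+V(t,\pi)\}\,dt.$$

For smooth $V$ this is integration by parts. The general case follows by taking decreasing smooth subharmonic approximations. Hence

$$\int\chi(t)\{\beta(e^t)-2\}\,dt\le2\pi\int|\chi''-2\chi'|\,dt.$$

Choose $\chi=1$ on $[\log L_1,\log L_2]$, falling to zero in a fixed manner over a unit interval at each end. Since $\beta\ge0$, this proves (a).

(b) By (12), $u=u_{3/4}$ belongs to $\mathcal U$. It is constant on $[0,3/4]$, and for $3/4<z\le1$,

$$u'(z)=\{z(z-3/4)\}^{-1/2}\ge2/z.$$

So $\bar u(r)=u(r)\le2\log r$ for $r\ge3/4$, and Theorem 1(b) applies.

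(c) Take $u$ from Theorem 1(a), so that $\bar u(r)\le\log r$, and represent it by (5). Let $J_r(\omega)$ be the average of $\log|1+\omega(z-1)|$ over $z\in[0,r]$. We claim that $J_r\ge\log(r/4)-1$. For $|\omega|\le1/2$ the modulus is at least $1/2$. Otherwise it is at least $|z-a|/2$ with $a=1-1/\omega$, and the average of $\log|z-a|$ is at least $\log(r/2)-1$.

For each $\omega\ne1$, $J_r(\omega)$ has a finite limit as $r\to0$. Since $\bar u(r)\ge\mathbb EJ_r$, Fatou's lemma gives

$$-1\ge\liminf_{r\to0}\frac{\bar u(r)}{|\log r|}\ge-\Pr(\omega=1).$$

Thus $\omega=1$ almost surely and $u=\log|z|$. Hence $\rho_{\mathcal A}(r)\ge r$ for all $r$, and the proof is complete.

Proposition 2 and Theorem 3(b) together give $\rho^*(r)<r$ for every $r$. Part (c) shows that a gain at one level must be paid for at another.

## 6. An example: the exponential distribution

Smith and Tierney consider the target density $e^{-x}$ and the proposal density $\theta e^{-\theta x}$ on $x>0$, with $0<\theta<1$. The weights are positive, with infimum $0$ and supremum $1/\theta$. Their formula (16) shows that, from a positive starting point, tail probabilities of the chain have errors of order $(1-\theta)^n/n$.

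An explicit improvement is obtained from the Chebyshev polynomial $C_d$ of the first kind. Take

$$S_d(z)=\frac{C_d(8z/3-1)}{C_d(5/3)}.$$

Its zeros $x_j$ lie in $(0,3/4)$ and satisfy

$$\frac1d\sum_j\frac1{1-x_j}=\frac{S_d'(1)}d=2\tanh(d\log3)<2.$$

The argument for (12) gives $|S_d|\le e^{dQ}$, so $\|S_d\|_d\le d+1$ by (8). Also $|S_d|\le2\exp(d\,u_{3/4})$. These polynomials may therefore replace those of Lemma 3 in the rule of Theorem 1(b).

For $\theta=1/4$, the resulting rule has rate at most $(3/4)^\eta3^{-(1-\eta)}$. This is arbitrarily close to $1/3$, against $3/4$ for the chain. The same rule has rate at most $(1-\theta)^{2-\eta}$ for every $\theta\le1/4$. Rules tuned to $M=1/\theta$ achieve rates at most $1-\pi^2\theta/2+O(\theta^2)$ as $\theta\to0$.

These comparisons count proposals and weight evaluations, and ignore the arithmetic in (3). They are also asymptotic: as (9) indicates, the value of $n$ at which the guarantee takes effect depends on the lower tail of the weights. For $M>4$ we have not obtained a closed form for $\rho^*(r)$, only the variational formula of Theorem 1 and the bounds above.
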